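\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{statement}{Statement}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{STreB: Finding Provably Good Data Permutations\\ in a Single Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SGD can converge much faster than random reshuffling if the examples are ordered by herding their gradients. Offline herding stores all $n$ gradients. Gradient Balancing (GraB) stores only a few $d$-dimensional vectors, but needs $\Omega(\log n)$ epochs to reach a good order. We show that both costs can be avoided at once. Our algorithm, Sketched Tree Balancing (STreB), reads $n$ vectors from the Euclidean unit ball once, in nearly linear time, and keeps $M\le n$ counters whatever the dimension. It returns an order whose centered prefix sums are $\tilde O(\sqrt{n/M})$ in the maximum norm. With $M=n$, this is the offline bound $\tilde O(1)$, obtained with memory proportional to that of the permutation itself. We prove that in high dimension this tradeoff is optimal up to logarithms, even among algorithms with polylogarithmically many passes. As a consequence, plain SGD reaches error $\tilde O(n^{-2})$ after \emph{two} epochs on strongly convex and on PL objectives, without extra gradient evaluations. For strongly convex losses, the bound matches the one known for an order built from the gradients at the minimizer. One epoch provably does not suffice.
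\end{abstract}

\section{Introduction}
Training a model on $n$ examples usually means minimizing $f(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $w\in\R^d$. In each epoch, permutation-based SGD chooses an order $\sigma$ and runs
\[
w\leftarrow w-\alpha\nabla f_{\sigma(t)}(w),\qquad t=1,\dots,n.
\]
Random Reshuffling (RR) draws $\sigma$ uniformly. Lu, Guo and De Sa \cite{grab} showed that it is better to \emph{herd} the gradients $z_1,\dots,z_n$ of the previous epoch. With $\bar z$ denoting their mean, this means choosing $\sigma$ so that
\begin{equation}\label{eq:H}
H(\sigma)=\max_{m\le n}\norm{S_m}_\infty,\qquad S_m=\sum_{t=1}^m\big(z_{\sigma(t)}-\bar z\big),
\end{equation}
is small. For vectors in the Euclidean unit ball, a random order can have $H=\Omega(\sqrt n)$, while a good order has $H=\tilde O(1)$. Under the PL condition, this gap improves the error after $K$ epochs from $\tilde O(1/(nK^2))$ to $\tilde O(1/(nK)^2)$, once $K$ is large enough.

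They give two ways to obtain such an order. The first stores all the gradients, in $O(nd)$ memory. The second, GraB, uses $O(d)$ memory besides the permutation and roughly halves $H$ in each epoch. In a training run with a constant number of epochs, GraB therefore improves $H$ by only a constant factor. Their ablation study agrees: the order produced by one epoch of GraB performs poorly. This leaves the following question.
\begin{center}
\emph{Can a good permutation be found from one look at each gradient, and how much must be remembered?}
\end{center}

We show that one look is enough, and that the algorithm need not remember even a single $d$-dimensional vector. STreB sends each gradient down a binary tree of sign balancers and sorts the examples by the leaves they reach. With a full accumulator at every node, this would again take $nd$ memory. Our main observation is that, after a random rotation, a node that receives $m$ vectors needs to balance only about $m$ random coordinates. Its signs then balance the vectors in every other fixed direction as well. Each level of the tree has twice as many nodes as the previous one, and each node needs half as many coordinates, so all levels cost the same.

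Our contributions are as follows.
\begin{itemize}[nosep,leftmargin=12pt]
\item We prove that herding with $p$ passes and $B$ bits of working memory has error $\Omega(\sqrt{n/(pB)})$ whenever $d\ge 3pB$ (Section~\ref{sec:limits}).
\item We give a one-pass algorithm with $M$ counters and error $\tilde O(\sqrt{n/M})$ for every $1\le M\le n$. This determines, up to logarithms, the whole tradeoff between RR and offline herding in high dimension (Section~\ref{sec:streb}).
\item We prove that SGD with this order has error $\tilde O(n^{-2})$ after two epochs, and that one epoch leaves error $\Omega(1/n)$ (Section~\ref{sec:sgd}).
\end{itemize}
Throughout, $n\ge2$, $\norm\cdot$ is the Euclidean norm, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides polylogarithmic factors in the problem parameters.

\section{Related Work}
Gradient-based ordering was developed in \cite{lmd,grab}, extended to distributed training in \cite{cdgrab}, and adapted to low-rank gradients in \cite{lowrank}. Cha, Lee and Yun \cite{cha} proved that, with a constant step size, no order beats $1/(nK)^2$ in the worst case. They also showed that GraB attains this rate when $K\gtrsim\kappa$, where $\kappa$ is the condition number. For smaller $K$, constant-step RR has error $\Omega(1/(nK))$ \cite{cha}, although on smooth convex problems it is no worse than sampling with replacement \cite{liu}.

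The closest optimization result is due to Kim, Cha and Yun \cite{kim}. For strongly convex losses they obtain the $1/(nK)^2$ rate with few epochs, using an order that herds the gradients at the unknown minimizer. They leave the design of a practical method open. All our comparisons are with plain SGD. Variance-reduced methods change the update rule and are outside our scope.

Our algorithm has known ingredients. The sign rule is the self-balancing walk of Alweiss, Liu and Sawhney \cite{als}, and our analysis of it extends the martingale argument of Dwivedi and Mackey \cite{kt}. Trees of balancers appear in multicolor discrepancy \cite{bjmss}, in kernel thinning \cite{kt}, and in an experimental variant of GraB \cite{sampler}. Russo and Wei \cite{russo} study the online Steinitz problem, in which vectors are assigned positions as they arrive. We do not claim the tree or the online assignment as new. Our sketch is the subsampled randomized Hadamard transform \cite{ac}, and Lemma~\ref{lem:sketch} is a standard kind of spectral approximation \cite{cnw}. What is new, to our knowledge, is that sketches which shrink along the tree suffice for herding, and that the resulting memory is optimal.

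The SGD analysis borrows the comparison with gradients at the minimizer from \cite{mkr} and the use of windows of length about $1/(\alpha L)$ from \cite{lmd,kolo}. Reshuffling of blocks is studied in \cite{nguyen}.

\section{Streaming Herding and Its Limits}\label{sec:limits}
In this section we identify two obstacles. The first is specific to GraB, and the second applies to every algorithm.

\textbf{Balancing and reordering is slow.}
Following \cite{hs}, each pass of GraB gives every example a sign. It then lists the positive examples in order, followed by the negative ones in reverse. No choice of signs makes this procedure fast.

\begin{statement}\label{st:grab}
If $\sigma_p$ is obtained from $\sigma_0$ by $p$ such passes, with arbitrary signs, then $H(\sigma_p)\ge 2^{-p-1}H(\sigma_0)$.
\end{statement}
For equally many scalars $+1$ and $-1$ in random order, $\E H(\sigma_0)=\Omega(\sqrt n)$. Reaching $H=\tilde O(1)$ therefore takes $\Omega(\log n)$ passes.

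\textbf{Streaming model.}
A \emph{$(p,B)$-algorithm} makes $pn$ visits to the vectors. During a visit it sees one vector in full, computes without restriction, and leaves a record of $B$ bits. The choice of vector and the new record may depend on all earlier records and on a random seed. The output permutation is any function of the records and the seed. This includes every $p$-pass algorithm whose working memory and per-example output together fit in $B$ bits, even if it reorders the data between passes.

\begin{theorem}\label{thm:lower}
If $d\ge3pB$, there is a distribution on unit vectors in $\R^d$ such that, on $n$ independent samples from it, every $(p,B)$-algorithm satisfies
\[
\E\,H(\sigma)^2\ge\frac{n}{54\,pB}.
\]
\end{theorem}

\begin{table}[t]
\centering
\caption{Herding $n$ vectors from the unit ball of $\R^d$. Working memory is what is kept between examples. It excludes the output permutation and the buffer for the current vector.}
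\begin{tabular}{llll}
\hline
& Passes & Working memory & Herding bound\\\hline
RR & $0$ & none & $\tilde\Theta(\sqrt n)$\\
Offline herding \cite{grab} & $1$ & $O(nd)$ & $\tilde O(1)$\\
GraB \cite{grab} & $O(1)$ & $O(d)$ & $\Omega(\sqrt n)$\\
GraB \cite{grab} & $\Theta(\log n)$ & $O(d)$ & $\tilde O(1)$\\
STreB (Theorem~\ref{thm:main}) & $1$ & $\tilde O(M)$ & $\tilde O(\sqrt{n/M})$\\
Any method (Theorem~\ref{thm:lower}) & $p$ & $B\le d/(3p)$ bits & $\tilde\Omega(\sqrt{n/(pB)})$\\\hline
\end{tabular}
\end{table}

\section{STreB: One-Pass Herding with Sketched Balancing}\label{sec:streb}
We now match Theorem~\ref{thm:lower} in one pass. Fix a budget $1\le M\le n$ and a failure probability $\delta\in(0,1)$. Set
\[
J=\lceil\log_2n\rceil,\qquad \ell=\lceil\ln(13n^2d/\delta)\rceil\ge J,\qquad c=12\ell^2 .
\]

\textbf{Centering and rotation.}
Let $d'$ be the least power of two greater than $d$, and let
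\[
\hat z_i=(1,z_i,0,\dots,0)/\sqrt2\in\R^{d'}.
\]
Balancing the constant coordinate removes the need to know $\bar z$. Let $\mathsf W$ be the $d'\times d'$ Walsh--Hadamard matrix with entries $\pm1$. We draw a sign vector $\chi\in\{\pm1\}^{d'}$ with $2\ell$-wise independent uniform entries. For example, take one bit of each value of a random polynomial of degree less than $2\ell$ over the field with $d'$ elements. The map $\mathsf W\operatorname{diag}(\chi)$ spreads each vector evenly over the coordinates, and it can be applied in place.

\textbf{The tree.}
The nodes at level $j$ are the strings in $\{+,-\}^j$. Each of them holds
\[
k_j=\min\big\{d',\lfloor M/(J2^j)\rfloor\big\}
\]
counters, so the levels $0,\dots,J-1$ hold at most $M$ in total. A node with $k_j=0$ stores nothing and tosses fair coins.

\begin{algorithm}[t]
\caption{\textbf{S}ketched \textbf{Tre}e \textbf{B}alancing (STreB)}\label{alg:streb}
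\begin{algorithmic}[1]
\State \textbf{Input:} a stream $z_1,\dots,z_n$, budget $M$, failure probability $\delta$.
\State Draw $\chi$. For each level $j<J$, set $s_v\leftarrow0\in\R^{k_j}$ at all its nodes $v$.
\State For each $j<J$, draw a list $Q_j$ of $k_j$ independent uniform elements of $[d']$. If $k_j=d'$, use $Q_j=[d']$ instead.
\For{$i=1,\dots,n$}
\State $x_i\leftarrow \mathsf W\operatorname{diag}(\chi)\hat z_i$; \ $v\leftarrow$ the root.
\For{$j=0,\dots,J-1$}
\State $\phi\leftarrow k_j^{-1/2}(x_i(a))_{a\in Q_j}$ (the empty vector if $k_j=0$).
\State $\epsilon\leftarrow+1$ with probability $\frac12(1-\ip{s_v}{\phi}/c)$, clipped to $[0,1]$; otherwise $\epsilon\leftarrow-1$.
\State $s_v\leftarrow s_v+\epsilon\phi$; \ $v\leftarrow$ the child of $v$ with sign $\epsilon$.
\EndFor
\State Output $v$ as the key of example $i$, and discard the vector.
\EndFor
\State \Return the lexicographic order $\sigma$ of the keys, with ties broken by arrival.
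\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:streb} keeps $O(M+\ell)$ numbers between examples and uses $O(d\ell)$ operations per example. Fix the following independently of its randomness: vectors $z_1,\dots,z_n$ with $\norm{z_i}\le1$; a finite nonempty set $U$ of unit vectors; and a finite nonempty family $\mathcal E$ of vector sequences $e=(e_1,\dots,e_n)$. Put $\ell_U=\ell+\ln|U|$ and $\ell_{\mathcal E}=\ell+\ln|\mathcal E|$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $m\le n$ and $u\in U$,
\[
|\ip u{S_m}|=O\Big(\sqrt{\ell^5\ell_U\,n/M}\Big).
\]
In particular, the standard basis gives $H(\sigma)=O(\ell^3\sqrt{n/M})$.
\item For all $e\in\mathcal E$ and all collections of disjoint intervals $I_1,I_2,\ldots\subseteq[n]$,
\[
\sum_a\Big\lVert\sum_{t\in I_a}(e_{\sigma(t)}-\bar e)\Big\rVert^2=O(\ell^2\ell_{\mathcal E})\sum_{i=1}^n\norm{e_i}^2 .
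\]
\end{enumerate}
\end{theorem}

\textbf{Remarks on the guarantee.}
The algorithm knows neither $U$ nor $\mathcal E$. Part (a) is the herding bound, and it holds in any fixed basis. Part (b) says that, for vectors the algorithm never saw, the order is about as good as a random one. We will use (b) to control the difference between stale and current gradients. The independence requirement holds in SGD, since the order being built does not affect the epoch in progress.

\textbf{Optimality.}
Numbers of $O(\ell)$ bits suffice (Appendix~\ref{app:main}). Taking $\delta=n^{-2}$ and using $H\le2n$ gives $\E H^2=\tilde O(n/M)$. So for $C\ell^2\le B\le\min\{n,d/3\}$, with $C$ an absolute constant, the best root-mean-square herding bound achievable in one pass with $B$ bits is
\[
\tilde\Theta\big(\sqrt{n/B}\big).
\]
As long as $d\ge3pB$, using $p$ passes can improve this by at most a factor $\tilde O(\sqrt p)$.

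\section{SGD with STreB: A Good Permutation for the Second Epoch}\label{sec:sgd}
We now run STreB during the first epoch and use its order in the second. Convergence in two epochs requires steps much larger than $1/(nL)$, so the usual argument that the weights barely move within an epoch is unavailable. Two measures replace it. Decreasing the step size during the first epoch keeps the total squared staleness polylogarithmic in $n$. Shuffling long blocks of the herded order then makes the remaining staleness act as noise.

Write $\kappa=L/\mu\ge1$ and $F(w)=f(w)-\inf f$, and let $\varsigma>0$.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Strongly convex losses}]\label{as:sc}
Each $f_i$ is $\mu$-strongly convex, and at the minimizer $w^*$ of $f$ the gradients $g_i=\nabla f_i(w^*)$ satisfy $\norm{g_i}\le\varsigma$.
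\end{assumption}
\begin{assumption}[\textbf{PL condition and bounded gradient error}]\label{as:pl}
For all $w$ and $i$, we have $\norm{\nabla f(w)}^2\ge2\mu F(w)$ and $\norm{\nabla f_i(w)-\nabla f(w)}\le\varsigma$.
\end{assumption}

\textbf{Step sizes.}
Given a bound $F_1\ge F(w_1)$ at the initial point, set
\[
\beta=\ln\big(n^2(1+LF_1/\varsigma^2)\big),\qquad N=\lceil96\kappa\beta\rceil .
\]
Assume $n\ge N$, and let $q\ge1$ be the largest integer with $(2^q-1)N\le n$. Split the first epoch into stages $0,\dots,q-1$. Stage $j<q-1$ has $n_j=2^jN$ steps, and stage $q-1$ has the remaining $n_{q-1}$ steps. The second epoch is stage $q$, with $n_q=n$. Stage $j$ uses the step size $\alpha_j=N/(8Ln_j)$.

\begin{algorithm}[t]
\caption{Two-Epoch SGD with STreB}\label{alg:sgd}
\begin{algorithmic}[1]
\State Run one epoch of SGD from $w_1$ in uniformly random order. After a step on example $i$ with gradient $g$, feed $z_i=g/\max\{\varsigma,\norm g\}$ to Algorithm~\ref{alg:streb}, with $\delta=n^{-2}$.
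\State Cut the returned order into $N$ consecutive blocks whose lengths differ by at most one.
\State Run a second epoch, visiting the blocks in uniformly random order and keeping the order within each block.
\State \Return the last iterate $\hat w$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sgd} evaluates exactly $2n$ gradients. Clipping affects only the input to STreB, so every update is a plain SGD step.

\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{as:smooth} and~\ref{as:sc} hold and $n\ge N$. For $0\le r\le d$, let $\Lambda_r$ be the minimum of $\sum_i\norm{g_i-Pg_i}^2$ over orthogonal projections $P$ of rank $r$. Then, for every such $r$,
\[
\E\norm{\hat w-w^*}^2=\tilde O\left(\frac{\kappa\varsigma^2(1+rn/M)+\Lambda_r}{\mu^2n^2}\right).
\]
In particular, with $M=n$,
\[
\E F(\hat w)=\tilde O\left(\frac{dL^2\varsigma^2}{\mu^3n^2}\right).
\]
\end{theorem}

\textbf{Comparison with earlier rates.}
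Up to logarithms, the last bound equals the bound of \cite[Theorem 3.7]{kim} at $K=2$, in all parameters. That result assumes the same conditions on the losses but needs the vectors $g_i$ in advance. The first bound remains useful when $d>n$. It is of order $n^{-2}$ when $M=n$ and the $g_i$ lie close enough to a low-dimensional subspace, which the algorithm need not know. With $r=0$ it recovers the usual SGD bound $\tilde O(\varsigma^2/(\mu^2n))$.

The rate $n^{-2}$ also holds in the nonconvex PL setting of \cite{grab}, with a larger polynomial factor that we have not optimized.

\begin{theorem}\label{thm:pl}
Let Assumptions~\ref{as:smooth} and~\ref{as:pl} hold, $n\ge N$ and $M=n$. With probability at least $1-2n^{-2}$,
\[
F(\hat w)=\tilde O\left(\frac{\kappa^7d^2\varsigma^2}{\mu n^2}\right).
\]
\end{theorem}

\textbf{Two epochs are necessary.}
In the first epoch, an ordering rule has no information about the examples it has yet to visit.

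\begin{statement}\label{st:one}
There is a distribution over problems in $\R^2$ satisfying Assumptions~\ref{as:smooth}--\ref{as:pl}, with $\mu=1$, $L=2$ and $\varsigma=5$, that has the following property. For any fixed step sizes and any ordering rule that sees an example only when SGD visits it, one epoch from the origin ends with $\E\norm{w-w^*}^2\ge1/(144n)$.
\end{statement}

\section{Conclusion}
Herding can be done in one pass, and in high dimension the product of the working memory and the squared herding bound is $\tilde\Theta(n)$ at best. This makes the $n^{-2}$ rate of gradient-based ordering available in the second epoch, the earliest possible. Our results are theoretical: we have not run experiments, and the logarithmic factors are not tuned. We leave open the exact tradeoff in low dimension or with polynomially many passes, and the right dependence on $\kappa$ and $d$ in Theorem~\ref{thm:pl}.

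\appendix
\section{Theoretical Analysis}
We prove the two statements and then the four theorems. The supporting lemmas are collected in Appendix~\ref{app:lemmas}.

\subsection{Details of the two statements}
\begin{proof}[Proof of Statement~\ref{st:grab}]
Group the examples into at most $2^p$ classes according to the signs they received. By induction on $p$, each class occupies an interval of $\sigma_p$, in which it appears in the order of $\sigma_0$ or its reverse. A prefix of $\sigma_0$ thus meets each class in an interval of $\sigma_p$. The centered sum over an interval of $\sigma_p$ has maximum norm at most $2H(\sigma_p)$. Adding over the classes proves the claim.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:one}]
Let $f_i(w)=\frac12(w(1)-b_i)^2+(w(2)-b_i)^2$ with independent uniform signs $b_i$. Then $w^*=(\bar b,\bar b)$, and the signs listed in the order visited are still independent and uniform.

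With step sizes $\eta_1,\dots,\eta_n$, coordinate $h\in\{1,2\}$ of the last iterate gives the $t$-th visited sign the weight
\[
a_t^h=h\eta_t\pi_t^h,\qquad\text{where}\quad \pi_t^h=\prod_{s>t}(1-h\eta_s)=1-\sum_{s>t}a_s^h .
\]
Here $h$ is a superscript index. The mean squared error is $\sum_{h,t}(a_t^h-1/n)^2$. Write it as $\gamma^2/n$ and suppose $\gamma<1/12$.

By Cauchy--Schwarz, $|\pi^h_t-t/n|\le\gamma$ for all $t$ and $h$. By averaging, some $t\ge n/2$ has $|na_t^h-1|\le2\gamma$ for both $h$. At this $t$, the identity $a_t^{2}\pi_t^{1}=2a_t^{1}\pi_t^{2}$ forces $(1+2\gamma)^2\ge2(1-2\gamma)^2$. This is false for $\gamma<1/12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the rectangle property of communication protocols. Let $d_0=3pB$ and $z_i=b_i/\sqrt{d_0}$, padded with zeros, where the $b_i$ are independent and uniform in $\{\pm1\}^{d_0}$. Fix the seed, and let $\Pi$ be the sequence of all records. Each record depends on one vector and on earlier records. The inputs that produce a given $\Pi$ therefore form a product set, so $b_1,\dots,b_n$ are independent given $\Pi$.

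Let $m_{ia}=\E[b_i(a)\mid\Pi]$. Since $\Pi$ has $npB$ bits, subadditivity shows that the conditional entropies of the $nd_0$ signs $b_i(a)$ add up to at least $nd_0-npB$. By Pinsker's inequality, a sign with mean $m$ has entropy at most $1-m^2/(2\ln2)$. Hence
\[
\E\sum_{i,a}m_{ia}^2\le(2\ln2)\,npB\le nd_0/2 .
\]
Now $S_{\lfloor n/2\rfloor}=\sum_i\omega_iz_i$, where the coefficients are determined by $\Pi$. Each equals $1-\theta$ or $-\theta$ for $\theta=\lfloor n/2\rfloor/n\in[1/3,1/2]$, so $|\omega_i|\ge1/3$. Bounding second moments below by conditional variances gives
\[
\E\norm{S_{\lfloor n/2\rfloor}}^2\ge\frac1{9d_0}\,\E\sum_{i,a}(1-m_{ia}^2)\ge\frac n{18}.
\]
Only $d_0$ coordinates are nonzero, so $\E H(\sigma)^2\ge n/(18d_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The algorithm stores at most $M$ counters, at most $M$ coordinate indices, and $2\ell$ coefficients for $\chi$. Evaluating $\chi$, applying the fast Hadamard transform and descending the tree each take $O(d\ell)$ operations. It remains to prove (a) and (b).

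Let $A_v$ be the set of examples that pass through node $v$, and let $\epsilon_{v,i}$ be their signs there. Each $A_v$ occupies an interval of $\sigma$. For a sequence $y=(y_1,\dots,y_n)$, define
\[
Y_v(y)=\sum_{i\in A_v}(y_i-\bar y),\qquad D_v(y)=\sum_{i\in A_v}\epsilon_{v,i}(y_i-\bar y).
\]
Then
\begin{equation}\label{eq:children}
Y_{\rm root}=0,\qquad Y_{v\pm}=\tfrac12(Y_v\pm D_v).
\end{equation}
Put $\lambda=1248\,\ell^3n/M$. Call an internal node $v$ \emph{good} if
\begin{enumerate}[label=(\roman*),nosep]
\item $(\sum_{i\in A_v}\epsilon_{v,i})^2\le8\ell|A_v|$;
\item $\ip u{D_v(z)}^2\le32\lambda\ell_U$ for all $u\in U$;
\item $\norm{D_v(e)}^2\le8\ell_{\mathcal E}\sum_{i\in A_v}\norm{e_i-\bar e}^2$ for all $e\in\mathcal E$.
\end{enumerate}

\medskip\textbf{Step 1: node sizes.}
By (i), a child of a good node of size $m$ has size $m'$ with $\sqrt{m'}\le(\sqrt m+\sqrt{2\ell})/\sqrt2$. So if $v$ is at level $j$ and all its proper ancestors are good, then
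\begin{equation}\label{eq:size}
|A_v|\le\Big(\sqrt{n2^{-j}}+\frac{\sqrt{2\ell}}{\sqrt2-1}\Big)^2\le 2n2^{-j}+24\ell\le26\max\{n2^{-j},\ell\}.
\end{equation}

\textbf{Step 2: all nodes are good with high probability.}
By Lemma~\ref{lem:flat}, except with probability $2nde^{-\ell}$ we have $x_i(a)^2\le3\ell$ for all $i$ and $a$. Fix such a $\chi$. Every sketch then satisfies $\norm\phi^2\le3\ell$.

Fix a node $v$ at level $j<J$. Condition on all randomness at the earlier levels, and suppose the proper ancestors of $v$ are good. This determines $A_v$, while $Q_j$ and the coins at $v$ remain fresh. Let $m=|A_v|$. Let $\G$ and $\tilde\G$ be the Gram matrices of the vectors $\hat z_i$ and of their level-$j$ sketches $\phi_i$, for $i\in A_v$. We claim that, except with probability $ne^{-\ell}$,
\begin{equation}\label{eq:gram}
\G\preceq2\tilde\G+\lambda I .
\end{equation}
If $m\le\lambda$, this follows from $\operatorname{tr}\G\le m$. If $k_j=d'$, then $\tilde\G=\G$. In the remaining case $m>\lambda\ge26\ell$, so \eqref{eq:size} gives $m\le26n2^{-j}$. Thus
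\[
\frac M{J2^j}\ge\frac{Mm}{26n\ell}\ge1,\qquad\text{and hence}\qquad k_j\ge\frac{Mm}{52n\ell}=\frac{24\ell^2m}\lambda .
\]
Lemma~\ref{lem:sketch} now proves the claim.

Fix $Q_j$ satisfying \eqref{eq:gram}, and take $T$ and $\xi$ from Lemma~\ref{lem:walk}. Except with probability $2ne^{-\ell}$, the vector of signs at $v$ equals $T\xi$. For any $h\in\R^m$ and $a=Th$, combining \eqref{eq:gram}, \eqref{eq:energy} and $c\le\lambda$ gives
\[
\Big\lVert\sum_ia_i\hat z_i\Big\rVert^2\le2\Big\lVert\sum_ia_i\phi_i\Big\rVert^2+\lambda\norm a^2\le2\lambda\norm h^2 .
\]
For a unit vector $u$, we have $\ip u{z_i-\bar z}=\ip{\hat u}{\hat z_i}$ with $\hat u=\sqrt2(-\ip u{\bar z},u,0,\dots,0)$, and $\norm{\hat u}\le2$. So the linear form $h\mapsto\sum_i(Th)_i\ip u{z_i-\bar z}$ has squared norm at most $8\lambda$.

Inequality \eqref{eq:energy} also gives $\norm T_{\rm op}^2\le2$. So for any fixed vectors $y_i$, the map $h\mapsto\sum_i(Th)_iy_i$ has squared Frobenius norm at most $2\sum_i\norm{y_i}^2$. We use this with $y_i=1$ and with $y_i=e_i-\bar e$.

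Apply \eqref{eq:tail} to these maps, with union bounds over $U$ and $\mathcal E$. Each of (i), (ii) and (iii) fails for $T\xi$ with probability at most $2e^{-\ell}$. Hence $v$ is bad with conditional probability at most $(3n+6)e^{-\ell}\le6ne^{-\ell}$. There are fewer than $2n$ internal nodes, so the total failure probability is at most $(12n^2+2nd)e^{-\ell}\le\delta$.

From now on all nodes are good. By \eqref{eq:size}, each leaf has at most $26\ell$ examples.

\textbf{Step 3: proof of (a).}
By \eqref{eq:children}, (ii) and induction from the root, $|\ip u{Y_v(z)}|\le\sqrt{32\lambda\ell_U}$ at every node. A prefix of $\sigma$ is a disjoint union of at most $J$ sets $A_v$ and part of one leaf. Therefore
\[
|\ip u{S_m}|\le J\sqrt{32\lambda\ell_U}+52\ell ,
\]
which proves (a).

\textbf{Step 4: proof of (b).}
Fix $e\in\mathcal E$ and let $E=\sum_i\norm{e_i-\bar e}^2\le\sum_i\norm{e_i}^2$. By \eqref{eq:children},
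\[
\norm{Y_{v+}(e)}^2+\norm{Y_{v-}(e)}^2=\tfrac12\norm{Y_v(e)}^2+\tfrac12\norm{D_v(e)}^2 .
\]
Sum this over the internal nodes, and use $Y_{\rm root}=0$ and (iii). This gives
\[
\sum_{\text{all }v}\norm{Y_v(e)}^2\le\sum_{\text{internal }v}\norm{D_v(e)}^2\le8\ell_{\mathcal E}JE .
\]
Each interval of $\sigma$ splits into at most $2J$ nonempty sets $A_v$ and at most two parts of leaves. Disjoint intervals use different nodes and disjoint parts of leaves. For a part $A$ of a leaf, $\norm{\sum_{i\in A}(e_i-\bar e)}^2\le26\ell\sum_{i\in A}\norm{e_i-\bar e}^2$. By Cauchy--Schwarz, the left side of (b) is at most $(2J+2)(8\ell_{\mathcal E}J+26\ell)E$. \qed

\medskip\textbf{Finite precision.}
Round each entry of $x_i$ toward zero to a multiple of $1/n$. Given $\chi$, this amounts to replacing $\hat z_i$ by a fixed vector of no larger norm at distance at most $1/n$. Step 2 applies to the new vectors, and the bound on $|\ip u{D_v(z)}|$ grows by at most $2$. The entries of $\sqrt{k_j}\,s_v$ are now multiples of $1/n$ of size at most $n\sqrt{d'}$, so each takes $O(\ell)$ bits.

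\subsection{Proof of Theorem~\ref{thm:sc}}
The stage lengths are nondecreasing and satisfy
\begin{equation}\label{eq:stages}
n_0\ge N,\qquad 2^{j-1}N\le n_j\le3\cdot2^jN,\qquad n_{j+1}\le6n_j,\qquad q=O(\beta).
\end{equation}
If stage $j$ is cut into $N$ blocks whose lengths differ by at most one, each length $m$ satisfies
\begin{equation}\label{eq:block}
\frac{n_j}{2N}\le m\le\frac{2n_j}N,\qquad \frac1{16}\le\alpha_jLm\le\frac14 .
\end{equation}
We use two standard facts. First, suppose some vectors sum to zero and have mean squared norm $V$. Then the average of a uniformly random $k$-subset of them has second moment at most $V/k$. Second, for $y=w-w^*$ and $\zeta=\nabla f_i(w)-g_i$, strong convexity and co-coercivity give
\begin{equation}\label{eq:coco}
2\ip\zeta y\ge\mu\norm y^2+\norm\zeta^2/L .
\end{equation}

\textbf{Step 1: staleness in the first epoch.}
Suppose step $t$ uses example $i_t$ at the point $w_t$, with step size $\alpha\le1/(8L)$. Write $y_t=w_t-w^*$ and $\zeta_t=\nabla f_{i_t}(w_t)-g_{i_t}$. By \eqref{eq:coco},
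\[
\norm{y_{t+1}}^2\le(1-\alpha\mu)\norm{y_t}^2-\frac\alpha{2L}\norm{\zeta_t}^2-2\alpha\ip{g_{i_t}}{y_t}+2\alpha^2\varsigma^2 .
\]
Given the past, the mean of $g_{i_t}$ is the average over the unvisited examples. Its second moment is at most $\varsigma^2/(n-t+1)$. Young's inequality then yields
\[
\E\norm{y_{t+1}}^2\le\Big(1-\frac{\alpha\mu}2\Big)\E\norm{y_t}^2-\frac\alpha{2L}\E\norm{\zeta_t}^2+\alpha\Big[\frac{2\varsigma^2}{\mu(n-t+1)}+2\alpha\varsigma^2\Big].
\]
Over any one stage, the brackets add up to at most
\[
\Gamma=\frac{2\varsigma^2(1+\ln n)}\mu+\frac{N\varsigma^2}{4L}=O(\beta\varsigma^2/\mu).
\]
Let $R_j$ be the value of $\E\norm{y_t}^2$ at the start of stage $j$. Since $\alpha_j\mu n_j/2\ge6\beta$, we obtain for $j<q$
\[
\frac{R_{j+1}}{\alpha_{j+1}}\le6\Big(e^{-6\beta}\frac{R_j}{\alpha_j}+\Gamma\Big),\qquad
\sum_{t\in\text{stage }j}\E\norm{\zeta_t}^2\le2L\Big(\frac{R_j}{\alpha_j}+\Gamma\Big).
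\]
We have $R_0/\alpha_0\le48LF_1/\mu$, so $e^{-6\beta}R_0/\alpha_0=O(\Gamma)$. Since $6e^{-6\beta}\le1/2$, it follows that $R_j/\alpha_j=O(\Gamma)$ for $1\le j\le q$.

The vector $\varsigma z_{i_t}$ is the projection of $\nabla f_{i_t}(w_t)$ onto the ball of radius $\varsigma$, which contains $g_{i_t}$. Thus $\norm{\varsigma z_{i_t}-g_{i_t}}\le\min\{2\varsigma,\norm{\zeta_t}\}$. Using the first bound in stage $0$ and the second afterwards gives
\begin{equation}\label{eq:stale}
\E\sum_i\norm{\varsigma z_i-g_i}^2\le4n_0\varsigma^2+O(qL\Gamma)=\tilde O(\kappa\varsigma^2),\qquad R_q=\tilde O(\varsigma^2/\mu^2).
\end{equation}

\textbf{Step 2: quality of the blocks.}
For block $a$ of the herded order, let $\Delta_a$ be the largest norm of a sum of consecutive $g_i$ within it. Let $P$ attain $\Lambda_r$, and set $e_i=g_i-\varsigma Pz_i$. Since $\bar g=0$,
\[
g_i=\varsigma P(z_i-\bar z)+(e_i-\bar e),\qquad \sum_i\norm{e_i}^2\le\Lambda_r+\sum_i\norm{\varsigma z_i-g_i}^2 .
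\]
Condition on the SGD trajectory of the first epoch, which is independent of the randomness of STreB. Apply Theorem~\ref{thm:main} with $\mathcal E=\{e\}$, and with $U$ an orthonormal basis of $\R^d$ that extends a basis of the range of $P$. In (b), take the intervals that attain the $\Delta_a$. With probability at least $1-n^{-2}$,
\[
\sum_a\Delta_a^2=\tilde O\Big(Nr\varsigma^2n/M+\sum_i\norm{e_i}^2\Big).
\]
In any case $\sum_a\Delta_a^2\le n^2\varsigma^2$. Together with \eqref{eq:stale}, this gives
\begin{equation}\label{eq:Delta}
\E\sum_a\Delta_a^2=\tilde O\big(\kappa\varsigma^2(1+rn/M)+\Lambda_r\big).
\end{equation}

\textbf{Step 3: the second epoch.}
Condition on the first epoch and the herded order. Let $\alpha=\alpha_q$ and $V=\frac1N\sum_a\Delta_a^2$. Let $\rho_s$ be the expected squared distance to $w^*$ before the $s$-th visited block.

The block sums of the $g_i$ add up to zero. So the conditional mean of the $s$-th block sum, given the earlier blocks, has second moment at most $V/(N-s+1)$. Lemma~\ref{lem:scblock} and Young's inequality give
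\[
\rho_{s+1}\le\Big(1-\frac1{96\kappa}\Big)\rho_s+\frac{96\kappa\alpha^2V}{N-s+1}+2\alpha^2V .
\]
Unroll this recursion, using $N\ge96\kappa\beta$, $N=O(\kappa\beta)$ and $\alpha=N/(8Ln)$:
\[
\rho_{N+1}\le e^{-\beta}\rho_1+96\kappa\alpha^2V(3+\ln N)\le\frac{\rho_1}{n^2}+\frac{O(\beta^2)}{\mu^2n^2}\sum_a\Delta_a^2 .
\]
Taking expectations and applying \eqref{eq:stale} and \eqref{eq:Delta} proves the first claim. The second follows from $\Lambda_d=0$ and $F(w)\le\frac L2\norm{w-w^*}^2$. \qed

\subsection{Proof of Theorem~\ref{thm:pl}}
For the analysis, cut each stage of the first epoch into $N$ blocks as well, so that \eqref{eq:block} holds for all blocks. Put
\[
h_i(w)=\nabla f_i(w)-\nabla f(w),\qquad e_i(w)=h_i(w)-\varsigma z_i .
\]
For a block of length $m$ that starts at $w$, let $m\nu$ be the largest norm of a prefix sum of the $h_i(w)$ within the block. Lemma~\ref{lem:plblock} has the following consequence. If $\nu\le\bar\nu$ for every block of a stage, then
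\begin{equation}\label{eq:plstage}
F\le F_{\rm start}+4\bar\nu^2/\mu\ \text{ at all its block boundaries},\qquad F_{\rm end}\le e^{-3\beta}F_{\rm start}+4\bar\nu^2/\mu .
\end{equation}

\textbf{Step 1: bounds that hold at every iterate.}
We always have $\nu\le\varsigma$, so Lemma~\ref{lem:plblock} gives $F\le F_1+4\varsigma^2/\mu$ at every block boundary. There are at most $2n$ blocks, and $\norm{\nabla f}^2\le2LF$. By the same lemma, all iterates lie in a fixed ball of radius $O(n\sqrt{LF_1+\kappa\varsigma^2}/L)$. Since $\kappa\le n$, this ball has a $\varsigma/(Ln)$-net of size $e^{O(d\beta)}$. Moving $w$ to its nearest net point changes each $h_i(w)$ and $e_i(w)$ by at most $2\varsigma/n$.

We claim that, for some $A=\tilde O(d)$ and with probability at least $1-2n^{-2}$, the following hold for all $w$ in the ball:
\begin{align}
\Big\lVert\sum_{i\in I}h_i(w)\Big\rVert^2&\le A\varsigma^2|I| &&\text{for intervals $I$ of the first order},\label{eq:u1}\\
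\Big\lVert\sum_{i\in I}h_i(w)\Big\rVert^2&\le A\min\Big\{n\varsigma^2,\ \varsigma^2+\sum_{i=1}^n\norm{e_i(w)}^2\Big\} &&\text{for intervals $I$ of the herded order}.\label{eq:u2}
\end{align}
After enlarging $A$ by a constant factor, it suffices to prove them on the net.

For \eqref{eq:u1}, Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives $\Pr(\ip u{\sum_{i\in I}h_i(w)}>\varsigma\sqrt{2\tau|I|})\le e^{-\tau}$ for each unit vector $u$. Take a union bound over the intervals, the net, and a $\frac12$-net of the unit sphere of size at most $5^d$.

For \eqref{eq:u2}, condition on the first epoch and apply Theorem~\ref{thm:main}. Let $U$ be the standard basis, and let $\mathcal E$ contain the sequences $h(w)$ and $e(w)$ for every net point $w$. Part (b) for $h(w)$ gives the first bound. The second follows from parts (a) and (b), since $h_i(w)=\varsigma(z_i-\bar z)+(e_i(w)-\bar e(w))$.

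\textbf{Step 2: a crude bound on the movement.}
By \eqref{eq:u1} and the first bound in \eqref{eq:u2}, every block of stage $j\le q$ has
\[
\nu^2\le\bar\nu_j^2:=4AN^2\varsigma^2/n_j .
\]
Use \eqref{eq:plstage} inductively, with $\bar\nu_j^2\le6\bar\nu_{j+1}^2$ and $e^{-3\beta}F_1\le\varsigma^2/(Ln^2)$. At all block boundaries of a stage $j\ge1$, this gives
\[
F=O(\bar\nu_j^2/\mu),\qquad \norm{\nabla f}=O(\sqrt\kappa\,\bar\nu_j).
\]
By Lemma~\ref{lem:plblock}, the iterates within a block of that stage move by $O(\sqrt\kappa\,\bar\nu_j/L)$. The $\bar\nu_j$ decay geometrically up to constants, by \eqref{eq:stages}. Hence every iterate of stage $j\ge1$ is within $O(N\sqrt\kappa\,\bar\nu_j/L)$ of every later iterate.

\textbf{Step 3: the refined bound.}
Let $w$ be a block boundary of the second epoch. Suppose example $i$ was visited in the first epoch at the point $w'$, in stage $j$. If $j=0$, we use $\norm{e_i(w)}\le2\varsigma$. If $j\ge1$, we use that clipping is the projection onto a ball containing $h_i(w)$:
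\[
\norm{e_i(w)}\le\norm{h_i(w)-\nabla f_i(w')}\le L\norm{w-w'}+\norm{\nabla f(w)}=O(N\sqrt\kappa\,\bar\nu_j).
\]
Summing over the stages,
\[
\sum_i\norm{e_i(w)}^2=O(qN^4\kappa A\varsigma^2)=\tilde O(\kappa^5d\varsigma^2).
\]
By the second bound in \eqref{eq:u2} and by \eqref{eq:block}, every block of the second epoch has $\nu^2=\tilde O(\kappa^7d^2\varsigma^2/n^2)$. This epoch starts with $F=O(\bar\nu_q^2/\mu)$, and $e^{-3\beta}\le n^{-6}$. One more application of \eqref{eq:plstage} proves the theorem. \qed

\subsection{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:flat}
For each $i$ and $a$, $\Pr(x_i(a)^2>3\ell)\le e^{-\ell}$.
\end{lemma}
\begin{proof}
The variable $x_i(a)$ is a sum of the signs $\chi$ with a coefficient vector of norm at most one. Its $2\ell$-th moment is the same as for fully independent signs. It is therefore at most the Gaussian moment $(2\ell-1)!!\le\ell^\ell$. Markov's inequality gives the bound $3^{-\ell}$.
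\end{proof}

\begin{lemma}\label{lem:sketch}
Fix $\chi$ and a set of $m$ examples with $x_i(a)^2\le3\ell$ for all $a$. Let $\G$ be the Gram matrix of their vectors $\hat z_i$. Let $\tilde\G$ be the Gram matrix of their sketches on $k$ independent uniform coordinates. If $k\ge24\ell^2m/\lambda$, then $\G\preceq2\tilde\G+\lambda I$ with probability at least $1-me^{-\ell}$.
\end{lemma}
\begin{proof}
We use the matrix Chernoff bound \cite{tropp}. If $X_l$ are independent $m\times m$ matrices with $0\preceq X_l\preceq RI$ and $\sum_l\E X_l=I$, then $\sum_lX_l\succeq I/2$ with probability at least $1-me^{-1/(8R)}$.

Let $\psi_a=(x_i(a))_i\in\R^m$, so that $\tilde\G=\frac1k\sum_{l=1}^k\psi_{a_l}\psi_{a_l}^\top$. Since $\mathsf W^\top\mathsf W=d'I$, we have $\E\tilde\G=\G$. Let $C=(\G+\lambda I)^{-1/2}$. Apply the bound to the $k$ matrices $\frac1kC\psi_{a_l}\psi_{a_l}^\top C$ together with $8\ell$ copies of the constant matrix $\lambda C^2/(8\ell)$. Their expectations add up to $I$. All have norm at most $1/(8\ell)$, because $\norm{\psi_a}^2\le3\ell m$. We conclude that $\tilde\G+\lambda I\succeq\frac12(\G+\lambda I)$ with the stated probability.
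\end{proof}

\begin{lemma}\label{lem:walk}
Let $\phi_1,\dots,\phi_m$ be fixed vectors with $\norm{\phi_t}^2\le3\ell$, and let $\epsilon\in\{\pm1\}^m$ be the signs that one node gives them. There are a fixed matrix $T$ and a random vector $\xi\in\R^m$ with $\Pr(\epsilon\ne T\xi)\le2me^{-\ell}$ such that
\begin{align}
\frac1c\Big\lVert\sum_{j\le t}(Th)_j\phi_j\Big\rVert^2+\frac12\sum_{j\le t}(Th)_j^2&\le\norm h^2&&\text{for all }h\in\R^m\text{ and }t\le m,\label{eq:energy}\\
\Pr\big(\norm{C\xi}^2>4\tau\norm C_F^2\big)&\le2e^{-\tau}&&\text{for every fixed matrix }C\text{ and }\tau>0.\label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
Define $a=Th$ by the linear recursion
\[
a_t=h_t-\ip{\tilde s_{t-1}}{\phi_t}/c,\qquad \tilde s_t=\tilde s_{t-1}+a_t\phi_t,\qquad \tilde s_0=0 .
\]
Since $\norm{\phi_t}^2\le c/2$,
\[
\frac{\norm{\tilde s_t}^2-\norm{\tilde s_{t-1}}^2}c\le2a_t(h_t-a_t)+\frac{a_t^2}2\le h_t^2-\frac{a_t^2}2 .
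\]
Summing gives \eqref{eq:energy}.

Let $s_t$ be the actual state of the node after $t$ vectors, and let $b_t=\ip{s_{t-1}}{\phi_t}/c$. Set $\xi_t=\epsilon_t+b_t$ if $|b_1|,\dots,|b_t|\le1$, and $\xi_t=0$ otherwise. Given the past, $\xi_t$ has mean zero and lies in an interval of length two. By Hoeffding's lemma, $\E e^{\ip\theta\xi}\le e^{\norm\theta^2/2}$ for all $\theta$.

For a unit vector $\theta$ and an independent standard Gaussian $g$, this implies
\[
\E e^{\ip\theta\xi^2/4}=\E e^{g\ip\theta\xi/\sqrt2}\le\E e^{g^2/4}=\sqrt2 .
\]
For $C\neq0$, the ratio $\norm{C\xi}^2/\norm C_F^2$ is a convex combination of such squares $\ip\theta\xi^2$. Jensen's and Markov's inequalities give \eqref{eq:tail}.

Finally, run the recursion with $h=\xi$. It agrees with the actual process until the first $t$ with $|b_t|>1$, and at that time $b_t=\ip{\tilde s_{t-1}}{\phi_t}/c$. For each fixed $t$, the last expression is a linear form in $\xi$. By \eqref{eq:energy}, its squared norm is at most $\norm{\phi_t}^2/c\le1/(4\ell)$. By \eqref{eq:tail}, it exceeds one in absolute value with probability at most $2e^{-\ell}$. A union bound over $t$ finishes the proof.
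\end{proof}

\begin{lemma}\label{lem:scblock}
Let Assumptions~\ref{as:smooth} and~\ref{as:sc} hold. Suppose SGD moves from $w_0$ to $w_m$ using examples $i_1,\dots,i_m$ and a step size with $\frac1{16}\le\alpha Lm\le\frac14$. Let $Y=\sum_tg_{i_t}$, and let $\Delta$ be the largest norm of a sum of consecutive $g_{i_t}$. Then
\[
\norm{w_m-w^*}^2\le\Big(1-\frac1{48\kappa}\Big)\norm{w_0-w^*}^2-2\alpha\ip Y{w_0-w^*}+2\alpha^2\Delta^2 .
\]
\end{lemma}
\begin{proof}
Write $y_t=w_t-w^*$, $\zeta_t=\nabla f_{i_t}(w_{t-1})-g_{i_t}$, $P_t=\sum_{s\le t}g_{i_s}$ and $Z=\sum_t\norm{\zeta_t}^2$. Then
\begin{equation}\label{eq:y}
y_t=y_0-\alpha P_t-\alpha\sum_{s\le t}\zeta_s .
\end{equation}
Expanding the square at $t=m$ gives
\[
\norm{y_m}^2=\norm{y_0-\alpha Y}^2+\sum_{t=1}^m\Big[-2\alpha\ip{\zeta_t}{y_{t-1}}+2\alpha^2\ip{\zeta_t}{Y-P_{t-1}}+\alpha^2\norm{\zeta_t}^2\Big].
\]
We have $2\alpha^2\norm{\zeta_t}\Delta\le\frac\alpha{2L}\norm{\zeta_t}^2+2L\alpha^3\Delta^2$ and $\alpha\le1/(4L)$. By \eqref{eq:coco}, the sum of the brackets is therefore at most
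\[
-\alpha\mu\sum_t\norm{y_{t-1}}^2-\frac\alpha{4L}Z+2mL\alpha^3\Delta^2 .
\]
By \eqref{eq:y}, $\norm{y_{t-1}}^2\ge\frac13\norm{y_0}^2-\alpha^2\Delta^2-\alpha^2mZ$. After substituting this, the coefficient of $Z$ is $\alpha^3\mu m^2-\alpha/(4L)\le0$. Hence
\[
\norm{y_m}^2\le\Big(1-\frac{\alpha\mu m}3\Big)\norm{y_0}^2-2\alpha\ip Y{y_0}+(1+3\alpha Lm)\,\alpha^2\Delta^2 .
\]
The bounds on $\alpha Lm$ give the claim.
\end{proof}

\begin{lemma}\label{lem:plblock}
Let Assumptions~\ref{as:smooth} and~\ref{as:pl} hold. Suppose SGD moves from $w_0$ to $w_m$ using examples $i_1,\dots,i_m$, and that $\eta=\alpha m$ satisfies $\frac1{16}\le\eta L\le\frac14$. Suppose every prefix sum of the vectors $\nabla f_{i_t}(w_0)-\nabla f(w_0)$ has norm at most $m\nu$. Then
\[
\max_t\norm{w_t-w_0}\le\frac{\norm{\nabla f(w_0)}+\nu}{3L},\qquad
F(w_m)-\frac{4\nu^2}\mu\le\Big(1-\frac{\eta\mu}2\Big)\Big(F(w_0)-\frac{4\nu^2}\mu\Big),
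\]
and $\eta\mu/2\ge1/(32\kappa)$.
\end{lemma}
\begin{proof}
Let $\gamma=\norm{\nabla f(w_0)}$ and $D=\max_t\norm{w_t-w_0}$. Comparing each gradient with its value at $w_0$ gives $D\le\eta(\gamma+\nu+LD)$. Hence $LD\le(\gamma+\nu)/3$.

The same comparison gives $w_m=w_0-\eta(\nabla f(w_0)+\zeta)$ with $\norm\zeta\le\nu+LD\le(\gamma+4\nu)/3$. In particular, $\norm\zeta^2\le\gamma^2/2+4\nu^2$. By smoothness and $\eta L\le1$,
\[
F(w_m)\le F(w_0)-\frac\eta2\gamma^2+\frac\eta2\norm\zeta^2\le F(w_0)-\frac\eta4\gamma^2+2\eta\nu^2 .
\]
The PL inequality $\gamma^2\ge2\mu F(w_0)$ finishes the proof.
\end{proof}

\end{document}
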